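# THE EQUIVALENT KERNEL FOR GENERAL SPLINE SMOOTHING: EXACT ORDER OF THE ERROR AND ACCURACY IN THE TAILS

Claude

*Autonomous unpublished manuscript*

Running Title: ERROR OF THE EQUIVALENT KERNEL

**Abstract**

We study L-spline smoothing of order $m\ge2$ with variable smoothing parameter $k_0(t)/h^{2m}$. The function $k_0$ and the design density are positive and, like the coefficients of $L$, of class $C^{2m-1}$. In the cubic case, Abramovich and Grinshtein (1999) approximated the normalized equivalent kernel, away from the boundary, by a WKB kernel with error $O(h\alpha(n)+1/h)$, where $\alpha(n)$ is the Kolmogorov distance of the design from its limit. We replace $1/h$ by $1/h^2$, and $h\alpha(n)$ by a finer local discrepancy. Whenever this discrepancy is small, it is the exact order of the error caused by the design. After a boundary correction the bound holds on the whole unit square, and its exponential rate of decay tends to that of the kernel itself. We then determine when the error is uniformly small *relative* to the exponentially decaying envelope of the kernel. As $h\to\infty$, this happens for the regular design if and only if $h=o(n^{2m/(2m+1)})$, and for an independent random design, in probability, if and only if $h=o(n^{1/2})$.

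*Key words and phrases.* Discrepancy, Green's function, L-smoothing spline, nonparametric regression, relative error, WKB-method.

## 1. Introduction.

Suppose that a function $g$ is observed with noise at points $t_1,\dots,t_n\in[0,1]$,

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent with mean zero and variance $\sigma^2$. Given a linear differential operator $L$ of order $m$ and a smoothing parameter $k(t)=k_0(t)/h^{2m}$, the L-smoothing spline is

$$\hat g=\arg\min_{f\in W_2^m}\Big\{\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1k\,(Lf)^2\Big\}.\tag{1.1}$$

It is a linear estimator,

$$\hat g(t)=\frac1n\sum_{i=1}^nW_n(t,t_i)y_i,\tag{1.2}$$

and $W_n$ is called its equivalent kernel. The bandwidth of this kernel is of order $1/h$.

Let $F_n$ be the empirical distribution function of the design, let $F$ be a distribution function with density $p$, and put $\alpha(n)=\sup|F_n-F|$. Silverman (1984) found the local shape of $W_n$ for cubic splines with constant $k$. Abramovich and Grinshtein (1999) allowed $k$ to vary and derived a kernel $W$ by the WKB-method. Their main theorem states that for $L=D^2$ and positive $k_0,p\in C^3$,

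$$h^{-1}|W_n(t,s)-W(t,s)|=O(h\alpha(n)+1/h),\tag{1.3}$$

uniformly over $t\in[0,1]$ and $s$ in a compact subset of $(0,1)$. They sketched an extension to general $L$.

Several related results are available. For equally spaced data and constant $k$, see Messer (1991), the boundary kernels of Messer and Goldstein (1993), and the exact periodic formulas of Schwarz and Krivobokova (2016). For unequal spacing, Nychka (1995) and Chiang, Rice and Wu (2001) gave exponential bounds for the weights when $h\alpha(n)$ is small. Eggermont and LaRiccia (2006a, b) compared polynomial smoothing splines of any order with the Green's function estimator, using a local measure of the irregularity of a random design. Wang, Du and Shen (2013) obtained an interior kernel for variable $k$ and any $m$, specified up to factors $1+O(1/h)$.

To our knowledge, this work leaves two questions open. The first is the true size of the error for a given design. The second concerns the tails. The WKB kernel predicts the size and sign of the weights at every distance. But (1.3) says nothing about this once $|t-s|$ exceeds a multiple of $h^{-1}\log h$, because the bound is then larger than the kernel. An exponential bound that gives away a fixed part of the exponent has the same limitation.

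We answer both questions for $m\ge2$, under smoothness and positivity assumptions which for $L=D^2$ are those of (1.3). Theorem 1 shows that the error due to the design has the exact order of a local discrepancy $\rho\le Ch\alpha(n)$, provided $\rho$ is small. In the region covered by (1.3), only the interior part $\rho^\circ$ of this discrepancy matters. The error due to the WKB-method is $O(h^{-2})$. Theorem 2 finds the sharp range of $h$ in which a boundary-corrected WKB kernel is accurate relative to its own envelope on all of $[0,1]^2$. For $m=2$ and $h\to\infty$ the results are as follows.

| Design | Bound (1.3) | New bound in the same region, for small $\rho$ | Relative error tends to zero if and only if |
|---|---|---|---|
| $\alpha(n)\le\alpha$, where $C/n\le\alpha\le c/h$ | $h\alpha+1/h$ | $\rho^\circ+h^{-2}$ | $h^2\alpha\to0$ (worst case) |
| regular | $h/n+1/h$ | $(h/n)^4+h^{-2}$ | $h=o(n^{4/5})$ |
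| random (in probability) | $h/\sqrt n+1/h$ | $(h\log n/n)^{1/2}+h^{-2}$ | $h=o(n^{1/2})$ |

Section 2 constructs the kernel and proves the main theorem. Section 3 applies it to the estimator and to Bayesian error bounds. Section 4 treats the tails. The auxiliary results are proved in the Appendix.

## 2. The asymptotically equivalent kernel and its error.

### 2.1. The L-smoothing spline and its kernels.

Fix $m\ge2$ and $L=D^m+\sum_{j<m}\ell_jD^j$. Throughout the paper we assume:

(i) $k=k_0/h^{2m}$, where $k_0$ is fixed and $h\ge h_0$, a sufficiently large constant.

(ii) $k_0,p,\ell_0,\dots,\ell_{m-1}\in C^{2m-1}[0,1]$, and $k_0$ and $p$ are strictly positive.

Unless stated otherwise, $h_0$, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $L,k_0,p$. We identify distribution functions with measures and write $\nu=F_n-F$.

For a finite positive measure $\mu$, define on $W_2^m[0,1]$

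$$Q_\mu(f_1,f_2)=\int f_1f_2\,d\mu+\int_0^1k\,Lf_1\,Lf_2 .$$

When $Q_\mu$ is positive definite, it is equivalent to the Sobolev inner product and has a reproducing kernel. For $\mu=F_n$ this kernel is $W_n$, by the normal equations of (1.1). For $\mu=F$ we denote it by $G$. It is the Green's function of $L^*kL+p$ with natural boundary conditions. If $Q_{F_n}$ is degenerate, errors involving $W_n$ are taken to be infinite.

If inner products $Q,Q'$ have reproducing kernels $H,H'$, the two reproducing properties give

$$H(t,s)-H'(t,s)=(Q'-Q)\big(H(t,\cdot),H'(\cdot,s)\big).\tag{2.1}$$

In particular,

$$G(t,s)-W_n(t,s)=\int G(t,z)W_n(z,s)\,d\nu(z).\tag{2.2}$$

Perturbation arguments of this kind go back to Cox (1983). Nychka (1995) combined them with exponential envelopes.

### 2.2. Asymptotic form of the Green's function.

We use the classical Liouville transformation (Olver 1974). The same change of variable appears in Chiang, Rice and Wu (2001) and Wang, Du and Shen (2013). Put

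$$q=(p/k_0)^{1/(2m)},\qquad a=(q/p)^{1/2},\qquad x(t)=h\int_0^tq,\qquad X=x(1).$$

Let $\lambda_j=\exp\{i\pi(m+2j-1)/(2m)\}$ for $j=1,\dots,m$. Write $\lambda_1=\bar\lambda_m=e^{i\vartheta}=-\kappa+i\omega$, so that $\kappa=\sin(\pi/2m)$ and $\omega=\cos(\pi/2m)>0$. The other $\lambda_j$ have real parts smaller than $-\kappa$. The decaying solution of $(-1)^mK^{(2m)}+K=\delta_0$ is

$$K(u)=-\frac1{2m}\sum_{j=1}^m\lambda_je^{\lambda_j|u|}=-\frac{e^{-\kappa|u|}}m\big\{\cos(\omega|u|+\vartheta)+O(e^{-c|u|})\big\}.\tag{2.3}$$

The WKB kernel is

$$W(t,s)=h\,a(t)a(s)K(x(t)-x(s)).$$

For $m=2$ this is the kernel in (1.3).

To correct it at the boundary, let

$$b=\frac1{hq}\Big\{\ell_{m-1}+m\frac{a'}a+\binom m2\frac{q'}q\Big\}.$$

For $0<y<X$ put

$$K^*(x,y)=K(x-y)+\sum_{j=1}^m\big\{A_j(y)e^{\lambda_jx}+B_j(y)e^{\lambda_j(X-x)}\big\}.$$

The $2m$ coefficients are determined by requiring $u=K^*(\cdot,y)$ to satisfy the linear equations

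$$u^{(m)}+b\,u^{(m-1)}=0,\qquad u^{(m+1)}=\dots=u^{(2m-1)}=0\tag{2.4}$$

at both endpoints. Extend $K^*$ by continuity and set

$$W^*(t,s)=h\,a(t)a(s)K^*(x(t),x(s)).$$

For $b=0$ this is the type of correction used by Messer and Goldstein (1993). Finally, define

$$\Phi(t,s)=\kappa|x(t)-x(s)|,\qquad V(t,s)=he^{-\Phi(t,s)},$$

$$\Delta(t,s)=\min\{\Phi(t,0),\Phi(s,0),\Phi(t,1),\Phi(s,1)\}.$$

By (2.3), $V$ is the envelope of the oscillating kernel $W$, up to factors bounded above and below. We often omit the arguments $(t,s)$.

**Proposition 1** *The kernel $W^*$ is well defined, and on $[0,1]^2$*

$$|W^*-W|\le Ce^{-2\Delta}V,\qquad |G-W^*|\le Ch^{-2}(1+\Phi)V,\qquad |G|\le CV,\qquad G(t,t)\ge ch .$$

### 2.3. The local discrepancy of a design.

Let $\mathcal B$ be the class of continuous functions on $[0,1]$ whose distributional derivative $f^{(2m)}$ is a finite measure on $(0,1)$. For an interval $I$ put

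$$\|f\|_I=\sup_I|f|+h^{1-2m}|f^{(2m)}|(I).$$

A *window* is a closed subinterval of $[0,1]$ whose length is between $1/(2h)$ and $10/h$. Rescaling the usual inequality for intermediate derivatives gives, on any window,

$$\sup_I|f^{(j)}|\le Ch^j\|f\|_I\quad(j<2m),\qquad \|f_1f_2\|_I\le C\|f_1\|_I\|f_2\|_I.\tag{2.5}$$

A *test function* is a function $\phi\in\mathcal B$ with $\|\phi\|_{[0,1]}\le1$ that vanishes outside an interval of length $2/h$. Define

$$\rho=\sup_\phi\,h\Big|\int\phi\,d\nu\Big|,$$

where the supremum is over all test functions. Let $\rho^\circ$ be the same supremum over test functions whose support lies in $(0,1)$. Since $F_n$ is discrete, $\rho^\circ>0$. One integration by parts gives

$$\rho^\circ\le\rho\le Ch\alpha(n).\tag{2.6}$$

Eggermont and LaRiccia (2006b, Lemma 3) use a similar quantity whose test functions have one derivative. Taking $2m$ derivatives is what makes a matching lower bound possible.

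### 2.4. The main theorem: proof and discussion.

**Theorem 1** *Under Assumptions* (i) *and* (ii) *there are constants $c,C,C_0$ such that the following holds for every $n$ and every design.*

(a) *If $\rho\le c$, then $W_n$ exists, $\theta=1-C_0\rho^\circ\ge1/2$, and for all $t,s\in[0,1]$*

$$h^{-1}|W_n-W^*|\le C\big\{(\rho^\circ+h^{-2})(1+\Phi)+\rho\,e^{-\Delta}\big\}e^{-\theta\Phi}.\tag{2.7}$$

*The same bound without the term $h^{-2}$ holds for $h^{-1}|W_n-G|$.*

(b) *Whatever the value of $\rho$, we have $h^{-1}\sup_{t,s}|W_n-G|\ge c\min(\rho,1)$.*

*Consequently, for $\rho\le c$,*

$$c\rho-Ch^{-2}\le h^{-1}\sup_{t,s}|W_n-W^*|\le C(\rho+h^{-2}).$$

**Proof.** Let $N=\lceil h\rceil$ and $z_j=j/N$, and let $I_j=[z_{j-1},z_{j+1}]\cap[0,1]$ for $0\le j\le N$. Choose a nonnegative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and put $\chi_j(t)=\chi(Nt-j)$. Let $\rho_j=\rho^\circ$ for $0<j<N$, and let $\rho_0=\rho_N=\rho$. By (2.5),

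$$\Big|\int\chi_jf_1f_2\,d\nu\Big|\le C\rho_jh^{-1}\|f_1\|_{I_j}\|f_2\|_{I_j}.\tag{2.8}$$

Taking $f_1=f_2=1$ shows that every window satisfies

$$F_n(I)\le C(1+\rho)/h.\tag{2.9}$$

*Part* (a). On the finite-dimensional space $\ker L$ we have $\|f\|_{I_j}^2\le C\int f^2dF$. Summing (2.8) therefore gives $|\int f^2d\nu|\le C\rho\int f^2dF$ on this space. Hence $Q_{F_n}$ is positive definite when $\rho$ is small.

**Lemma 1** *Let $(f,\mu)$ be either $(G(\cdot,s),F)$ or $(W_n(\cdot,s),F_n)$. In the second case assume that $W_n$ exists and $\rho\le1$. Then $f\in\mathcal B$, and on $(0,1)$*

$$(-1)^mk_0f^{(2m)}=h^{2m}(\delta_s-f\mu)+\sum_{j<2m}c_jf^{(j)},\tag{2.10}$$

*where the $c_j$ are fixed continuous functions. On every window, $\|f\|_I\le C(\sup_I|f|+h1_{\{s\in I\}})$.*

Fix $s$ and put $w_j=h^{-1}\|W_n(\cdot,s)\|_{I_j}$. By Lemma 1 and Proposition 1, $\|G(t,\cdot)\|_{I_j}\le CV(t,z_j)$. Thus (2.2) and (2.8) give

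$$h^{-1}|W_n-G|(t,s)\le C\sum_j\rho_je^{-\Phi(t,z_j)}w_j.\tag{2.11}$$

Applying Lemma 1 to $W_n(\cdot,s)$ and using (2.11), we get

$$w_i\le Ce^{-\Phi(z_i,s)}+C\sum_j\rho_je^{-\Phi(z_i,z_j)}w_j.\tag{2.12}$$

Consecutive points $z_j$ are at $\Phi$-distance between $c$ and $C$. Also, $\Phi(t,z)+\Phi(z,s)-\Phi(t,s)$ is twice the $\Phi$-distance from $z$ to the interval between $t$ and $s$. For $1/2\le\theta<1$ it follows that

$$\sum_je^{-\Phi(t,z_j)-\theta\Phi(z_j,s)}\le C\min\Big\{\frac1{1-\theta},\,1+\Phi\Big\}e^{-\theta\Phi}.\tag{2.13}$$

For the first bound, each term is at most $e^{-\theta\Phi}e^{-(1-\theta)\Phi(t,z_j)}$. For the second, replace $\Phi(t,z_j)$ by $\theta\Phi(t,z_j)$. This replacement also shows that the terms $j=0,N$ are at most $e^{-\theta\Phi-\Delta}$.

Take $\theta=1-C_0\rho^\circ$ and let $M=\max_jw_je^{\theta\Phi(z_j,s)}$, which is finite. By (2.12) and the first bound in (2.13),

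$$M\le C+C(C_0^{-1}+\rho)M .$$

Choose $C_0$ large and then $c$ small. Then $\theta\ge1/2$ and the coefficient of $M$ is at most $1/2$, so $M\le C$. Substituting in (2.11) and using the second bound in (2.13) gives

$$h^{-1}|W_n-G|\le C\{\rho^\circ(1+\Phi)+\rho e^{-\Delta}\}e^{-\theta\Phi}.$$

Proposition 1 now yields (2.7).

*Part* (b). Call $f\in\mathcal B$ *admissible* if $(Lf)^{(i)}$ vanishes at $0$ and $1$ for $0\le i\le m-2$.

**Lemma 2** *Every test function is a sum of at most $2m$ products $f_1f_2$, in which each factor is admissible, vanishes outside a window, and satisfies $\|f_i\|_{[0,1]}\le C$.*

Take one such product. Integration by parts gives measures $\mu_1,\mu_2$ with

$$Q_F(f_1,v)=\int v\,d\mu_1,\qquad Q_{F_n}(f_2,v)=\int v\,d\mu_2\qquad(v\in W_2^m).$$

Indeed, admissibility removes every boundary term containing a derivative of $v$. The remaining boundary terms are atoms of size $O(1/h)$. By (2.5) and (2.9), the total variations of $\mu_1$ and $\mu_2$ are at most $C/h$ and $C(1+\rho)/h$.

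The reproducing property gives $f_1=\int G(t,\cdot)\,d\mu_1(t)$ and $f_2=\int W_n(\cdot,s)\,d\mu_2(s)$. Therefore

$$\iint(G-W_n)\,d\mu_1d\mu_2=\int f_1d\mu_2-\int f_2d\mu_1=\int f_1f_2\,d\nu .$$

Sum over the products and take the supremum over test functions. The result is $\rho\le C(1+\rho)h^{-1}\sup|W_n-G|$, which proves (b). The last assertion follows from (a), (b) and Proposition 1. □

The *regular design* is $t_i=F^{-1}((i-\frac12)/n)$.

**Lemma 3** *For the regular design, $\rho^\circ\le C(h/n)^{2m}$ and $c\min(h/n,1)^2\le\rho\le C(h/n)^2$.*

**Corollary 1** *Let $0<\tau_1<\tau_2<1$ and $\rho\le c$. Then, uniformly over $t\in[0,1]$ and $s\in[\tau_1,\tau_2]$,*

$$h^{-1}|W_n(t,s)-W(t,s)|=O(\rho^\circ+h^{-2}),$$

*with a constant that also depends on $\tau_1,\tau_2$. For the regular design with $h\le cn$, the bound is $O((h/n)^{2m}+h^{-2})$.*

**Proof.** In this region $\Phi+\Delta\ge\min\{\Phi(s,0),\Phi(s,1)\}$, which is at least a constant multiple of $h$. Hence the boundary terms in (2.7) and Proposition 1 are exponentially small. □

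**Remark 1.** By (2.6), Corollary 1 improves (1.3) whenever $h\alpha(n)$ is small, with the same kernel and the same assumptions. Since $W$ does not involve the $\ell_j$, it also proves the extension to L-splines sketched by Abramovich and Grinshtein, for $m\ge2$.

**Remark 2.** The term $h^{-2}$ cannot be improved. Take $L=D^2$, $p=1$ and $k_0=e^{-8t}$. The operator in (A.2) below then has $b_1=4/(hq)$ and $b_0=1/(hq)^2$, so $b_1^2-db_1/dx-2b_0=22/(hq)^2$. Substituting (A.3) once into (A.1) gives, for fixed $t\in(0,1)$,

$$h^{-1}(G-W)(t,t)=-22e^{-2t}h^{-2}\int_{\mathbb R}K'^2+O(h^{-3}).$$

**Remark 3.** Suppose that the $t_i$ are drawn independently from $F$ and $h=o(n/\log n)$. Lemma 3 of Eggermont and LaRiccia (2006b) bounds $|\int f\,d\nu|$, almost surely and uniformly in $f$, by $O((h\log n/n)^{1/2})\int(|f|+|f'|/h)$. Thus $\rho=O((h\log n/n)^{1/2})$, which gives the corresponding entry in the table of Section 1.

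## 3. Asymptotic error bounds.

Because (2.7) is integrable in $s$ at the scale $1/h$, it compares the estimators as well as their kernels. Let $\tilde g(t)=n^{-1}\sum W^*(t,t_i)y_i$, and suppose that $\rho\le c$. Summing (2.7) and its square with the help of (2.9) gives, for a fixed design,

$$\sup_t|\hat g(t)-\tilde g(t)|\le C(\rho+h^{-2})\max_i|y_i|,$$

$$\sup_t\operatorname{Var}\{\hat g(t)-\tilde g(t)\}\le C(\rho+h^{-2})^2\,\frac{\sigma^2h}n .$$

In the usual Gaussian Bayesian model for spline smoothing, the posterior covariance is $\sigma^2W_n/n$ (Wahba 1990; Abramovich and Grinshtein 1999, Section 3). Proposition 1 gives $W^*(t,t)\ge ch$. So the $(1-\alpha)$-level Bayesian interval is

$$\hat g(t)\pm z_{1-\alpha/2}\,\sigma\sqrt{W^*(t,t)/n}\,\{1+O(\rho+h^{-2})\},$$

uniformly on $[0,1]$, endpoints included. On compact subsets of $(0,1)$ we may replace $\rho$ by $\rho^\circ$, and $W^*(t,t)$ by

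$$W(t,t)=\frac{k(t)^{-1/(2m)}p(t)^{-1+1/(2m)}}{2m\sin(\pi/2m)}.$$

## 4. Extension to the tails of the kernel.

We now measure the error relative to the envelope:

$$R_n=\sup_{t,s\in[0,1]}\frac{|W_n(t,s)-W^*(t,s)|}{V(t,s)}.$$

If $R_n\to0$, then $W^*$ gives the amplitude and phase of the weights, and of the posterior covariance, even where they are exponentially small.

**Theorem 2** *Suppose that Assumptions* (i) *and* (ii) *hold.*

(a) *Every design with $h^2\alpha(n)\le1$ satisfies $R_n\le C(h^2\alpha(n)+1/h)$. Conversely, there are constants $c_1,C_1$ such that, whenever $C_1/n\le\alpha\le c_1/h$, some design has*

$$\alpha(n)\le\alpha\quad\text{and}\quad R_n\ge c\min(1,h^2\alpha)-C/h .$$

(b) *For the regular design put $\gamma_n=h(h/n)^{2m}+(h/n)^2$. Then $R_n\ge c\min(1,\gamma_n)-C/h$. If $\gamma_n\le1$, then also $R_n\le C(\gamma_n+1/h)$.*

(c) *Let the $t_i$ be drawn independently from $F$. For all sufficiently large $n$,*

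$$\Pr\{R_n\ge c\min(1,h/\sqrt n)\}\ge1/3 .$$

*If $h\to\infty$ and $h/\sqrt n\to0$, then $R_n=O_P(h/\sqrt n+1/h)$.*

*In particular, let $n,h\to\infty$. In case* (b), *$R_n\to0$ if and only if $h=o(n^{2m/(2m+1)})$. In case* (c), *$R_n\to0$ in probability if and only if $h=o(n^{1/2})$.*

**Proof.** Write $\eta=h/n$ and $\beta=h/\sqrt n$. Since $\Phi\le Ch$, Proposition 1 gives

$$|G-W^*|\le CV/h.\tag{4.1}$$

*Upper bounds.* If $\rho\le c$ and $h\rho^\circ$ is bounded, (2.7) gives $R_n\le C(h\rho^\circ+\rho+1/h)$. Together with (2.6) and Lemma 3, this proves the upper bounds in (a) and (b). The upper bound in (c) depends on cancellation between different windows. It follows from (4.1) and the next lemma.

**Lemma 4** *For the random design with $h\to\infty$ and $\beta\to0$, we have $\sup|W_n-G|/V=O_P(\beta+1/h)$.*

*A pair of points for the lower bounds.* Choose $s=\frac13+O(1/h)$ and $t=\frac23+O(1/h)$ so that $\omega x(s)\equiv\vartheta$ and $\omega x(t)\equiv-\vartheta$ modulo $2\pi$. For the rest of the proof $V=V(t,s)$. Put $P(z)=W^*(t,z)W^*(z,s)$, so that $|P|\le ChV$.

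For $s\le z\le t$, both cosines supplied by (2.3) equal $\cos\omega x(z)$. The remainders in (2.3) decay exponentially in the distance from $x(z)$ to $x(s)$ or $x(t)$, and the boundary corrections are $O(e^{-ch})$ relative to the envelope. Outside $[s,t]$, the ratio $|P|/(hV)$ decays exponentially in the $\Phi$-distance to $[s,t]$. Since $ha^2\,dF=dx$, every bounded measurable $v$ satisfies

$$\int Pv\,dF=\frac{a(t)a(s)}{m^2}V\Big\{\int_s^tv(z)\cos^2(\omega x(z))\,dx(z)+O(\sup|v|)\Big\}.\tag{4.2}$$

In particular,

$$\int Pv\,dF\ge c'hV\quad\text{if } |v|\le C\text{ on }[0,1]\text{ and }v\ge c\text{ on }[s,t].\tag{4.3}$$

In (a) and (b) we may assume that $R_n$ is below a small constant, since otherwise there is nothing to prove. Theorem 1(b) then shows that $\rho$ is small. Put $P_n(z)=G(t,z)W_n(z,s)$. Lemma 1 and (4.1) give

$$\|G(t,\cdot)\|_{I_j}\|W_n(\cdot,s)\|_{I_j}\le CV(t,z_j)V(z_j,s)\le ChV,\tag{4.4}$$

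$$|P_n-P|\le C(R_n+1/h)hV,\qquad \int_0^1|P_n'|\le Ch^2V.\tag{4.5}$$

By (2.2) and (4.1),

$$\Big|\int P_n\,d\nu\Big|\le(R_n+C/h)V.\tag{4.6}$$

*Lower bound in* (a). We perturb the design at twice the frequency of the kernel, as in the resonance example of von Neumann and Wigner (1929). Let $\tilde F=F+\frac\alpha2\sin2\omega x$ up to the last zero of this sine in $[0,1]$, and let $\tilde F=F$ afterwards. For small $c_1$, this is a strictly increasing distribution function. Take $t_i=\tilde F^{-1}((i-\frac12)/n)$. Then $\sup|F_n-\tilde F|=1/(2n)$, so $\alpha(n)\le\alpha$.

Up to that last zero, $d(\tilde F-F)=\omega h\alpha\,a^2\cos(2\omega x)\,dF$. Use (4.2) and the identity $\cos2u\cos^2u=\frac14+\frac12\cos2u+\frac14\cos4u$. After an integration by parts, the oscillating terms contribute $O(1)$ inside the braces. Hence $\int P\,d(\tilde F-F)\ge ch^2\alpha V$. By (4.5),

$$\int P_n\,d\nu\ge h^2V\{c\alpha-C\alpha(R_n+1/h)-C/n\}\ge c'h^2\alpha V$$

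when $C_1$ is large. Now apply (4.6).

*Lower bound in* (b). Theorem 1(b) and Lemma 3 show that $\eta$ is small and that $R_n+Ch^{-2}\ge c\eta^2$. It remains to obtain the term $h\eta^{2m}$.

Let $\chi^\circ=1-\chi_0-\chi_N$ and $\phi=\chi^\circ P_n$. By (2.8) and the first inequality in (4.4), replacing $P_n$ by $\phi$ changes the integral in (4.6) by $O(e^{-ch}V)$. Also $|\phi^{(j)}|\le Ch^{j+1}V$ for $j<2m$.

We use the quadrature formula (A.4). Its periodic kernel $\Psi$ has mean zero and equals $(-1)^m\Psi_0$ at half-integers, where $\Psi_0>0$. Together with the chain rule it gives

$$\int\phi\,d\nu=n^{-2m}\int\Psi(nF)\,p^{1-2m}\,\phi^{(2m)}(dz)+O(\eta^{2m}V).\tag{4.7}$$

Expand $\phi^{(2m)}$ by the Leibniz rule, and substitute (2.10) for the derivatives of order $2m$ of the two kernels. This gives

$$\phi^{(2m)}(dz)=(-1)^{m+1}h^{2m}k_0^{-1}\phi\,dF_n+u\,dz+d\mu .$$

Here $u$ consists of $(-1)^{m+1}h^{2m}p\phi/k_0$ and the Leibniz terms in which both kernels are differentiated fewer than $2m$ times. By (4.4), its supremum and its variation on each $I_j$ are $O(h^{2m+1}V)$. Its total variation is therefore $O(h^{2m+2}V)$. The measure $\mu$ collects the two Dirac masses and the lower-order terms of (2.10), and has total variation $O(h^{2m}V)$.

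The primitive of $\Psi(nF)\,dF$ is $O(1/n)$. So, after an integration by parts, $u$ contributes $O(\eta^{2m+1}hV)$ to (4.7). The contribution of $\mu$ is $O(\eta^{2m}V)$. In the remaining term, $\Psi(nF(t_i))=(-1)^m\Psi_0$, and (4.5) allows us to replace $F_n$ by $F$ and $P_n$ by $P$. We obtain

$$\int\phi\,d\nu=-\Psi_0\eta^{2m}\Big\{\int P\,\frac{\chi^\circ p^{1-2m}}{k_0}\,dF+O\big((R_n+\eta+1/h)hV\big)\Big\}.$$

By (4.3) and (4.6), $R_n+C/h\ge ch\eta^{2m}$.

*Lower bound in* (c). We use a two-point argument in the manner of Le Cam. Independently for each $i$, with probability $\gamma/\sqrt n$, replace $t_i$ by a fresh draw from $F$ conditioned on $[s,t]$. Denote the resulting objects by $F_n',W_n',R_n'$.

The new points are independent with density $p(1+\gamma v/\sqrt n)$, where $v=1_{[s,t]}/F([s,t])-1$. The $\chi^2$-divergence between the laws of the two designs is at most $e^{C\gamma^2}-1$. Fix $\gamma\in(0,1)$ so small that their total variation distance is at most $1/10$.

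Let $Z=\int P\,d(F_n'-F_n)$. By (4.3), $\mathbb EZ\ge2c\beta V$. Moreover $\operatorname{Var}Z\le C\beta^2V^2/\sqrt n$. Thus, with probability at least $1-C/\sqrt n$, we have $Z\ge c\beta V$ and at most $2\gamma\sqrt n$ points are replaced. If in addition $R_n,R_n'\le r\le1$, then (2.1) gives

$$2rV\ge(W_n-W_n')(t,s)=\int W_n(t,z)W_n'(z,s)\,d(F_n'-F_n)(z)\ge(c-Cr)\beta V .$$

This is impossible for $r=c'\min(1,\beta)$ with $c'$ small. Hence $\Pr(R_n>r)+\Pr(R_n'>r)\ge1-C/\sqrt n$. The two probabilities differ by at most $1/10$, which proves the claim. □

**Remark 4.** The Kolmogorov distance alone does not determine the accuracy in the tails. A random design has $\alpha(n)$ of order $n^{-1/2}$ and allows $h=o(n^{1/2})$. The worst design with the same distance allows only $h=o(n^{1/4})$. The random threshold is analogous to the critical scaling of one-dimensional random Schrödinger operators (Kritchevski, Valkó and Virág 2012).

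## APPENDIX.

### 1. Derivation of the Green's function.

On $[0,X]$ write $Ju=(u,u',\dots,u^{(m-1)})^T$ and $\Phi=\kappa|x-y|$. To an inner product with reproducing kernel $H$ we attach the matrix

$$\Gamma(x,y)=\big(\partial_x^i\partial_y^jH(x,y)\big)_{0\le i,j<m}.$$

Its entries are the inner products of the representers of the functionals $u^{(i)}(x)$ and $u^{(j)}(y)$, and they are continuous. Put $\|\Gamma\|=\sup e^{\Phi}|\Gamma(x,y)|$, where $|\cdot|$ is the operator norm.

Suppose that a second inner product exceeds the first by $\int(Ju)^Td\Xi\,Jv$, where $\Xi$ is a matrix of signed measures. The argument for (2.1) gives

$$\Gamma-\Gamma'=\Gamma\,\Xi\,\Gamma',\qquad(\Gamma\,\Xi\,\Gamma')(x,y):=\int\Gamma(x,z)\,d\Xi(z)\,\Gamma'(z,y).\tag{A.1}$$

For any two matrix kernels, with $[x,y]$ denoting the interval between $x$ and $y$,

$$e^\Phi|\Gamma\,\Xi\,\Gamma'|(x,y)\le\|\Gamma\|\,\|\Gamma'\|\int e^{-2\kappa\operatorname{dist}(z,[x,y])}\,d|\Xi|(z).\tag{A.1a}$$

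**Proof of Proposition 1.** The linear system (2.4) has two diagonal blocks. Up to $O(1/h)$, they are the invertible Vandermonde matrices $((\pm\lambda_j)^{m+i})$. Its off-diagonal blocks are $O(e^{-\kappa X})$. So the system is invertible, and its inverse has bounded diagonal blocks and off-diagonal blocks of size $O(e^{-\kappa X})$.

The right-hand sides at $0$ and $X$ are bounded combinations of the functions $e^{\lambda_ly}$ and $e^{\lambda_l(X-y)}$, respectively. Hence $K^*-K$ is a combination of

- $e^{\lambda_jx+\lambda_ly}$ and $e^{\lambda_j(X-x)+\lambda_l(X-y)}$, with bounded coefficients;
- $e^{\lambda_jx+\lambda_l(X-y)}$ and $e^{\lambda_j(X-x)+\lambda_ly}$, with coefficients $O(e^{-\kappa X})$.

Each term, and each of its derivatives of fixed order, is $O(e^{-\Phi-2\Delta})$. This proves the first assertion. It also shows that the matrix $\Gamma^*$ attached to $K^*$ satisfies $\|\Gamma^*\|\le C$.

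Integration by parts shows that $K^*$ is the reproducing kernel of

$$\mathcal Q^*(u,v)=\int_0^X(uv+u^{(m)}v^{(m)})+\big[b\,u^{(m-1)}v^{(m-1)}\big]_0^X .$$

This form is positive definite by the Sobolev inequality, since $b=O(1/h)$.

Now substitute $f(t)=a(t)u(x(t))$. Then $Lf=a(hq)^m\tilde Lu$, and $hQ_F$ becomes

$$\mathcal Q_0(u,v)=\int_0^X(uv+\tilde Lu\,\tilde Lv),\qquad \tilde L=D^m+\sum_{j<m}b_jD^j.\tag{A.2}$$

Here $b_{m-1}=b$, and each $b_j$ is $h^{j-m}$ times a fixed $C^1$ function of $t$. Thus $b_j=O(h^{j-m})$ and $b_j'=O(h^{j-m-1})$, where primes now refer to $x$. The kernel $G$ is $ha(t)a(s)$ times the kernel of $\mathcal Q_0$.

In expanding $\mathcal Q_0$, use

$$\int b\,(u^{(m)}v^{(m-1)}+u^{(m-1)}v^{(m)})=\big[b\,u^{(m-1)}v^{(m-1)}\big]_0^X-\int b'u^{(m-1)}v^{(m-1)}.$$

For $j\le m-2$, integrate $b_ju^{(m)}v^{(j)}$ and its symmetric counterpart by parts once. It follows that $\mathcal Q_0-\mathcal Q^*=\int(Ju)^Td\Xi\,Jv$, where $|\Xi|$ gives mass $O(h^{-2})$ to each unit interval, endpoint atoms included. Its total mass is $O(1/h)$.

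Let $\Gamma_0$ be the matrix attached to $\mathcal Q_0$. By (A.1) and (A.1a), $\|\Gamma_0\|\le C+Ch^{-1}\|\Gamma_0\|$, so $\|\Gamma_0\|\le C$. A second application gives

$$|\Gamma_0-\Gamma^*|\le Ch^{-2}(1+\Phi)e^{-\Phi}.\tag{A.3}$$

This proves the second and third assertions.

Finally, $\xi^T\Gamma_0(x,x)\xi=\sup_u(\xi^TJu(x))^2/\mathcal Q_0(u,u)$ for $\xi\in\mathbb R^m$. Take for $u$ a polynomial of degree less than $m$ with $Ju(x)=\xi$, multiplied by a fixed cutoff around $x$. This shows that the eigenvalues of $\Gamma_0(x,x)$ are at least $c$. In particular, $G(t,t)\ge ch$. □

### 2. Proofs of the lemmas from Section 2.

**Proof of Lemma 1.** The function $v=k_0Lf\in L_2$ satisfies $L^*v=h^{2m}(\delta_s-f\mu)$ in distributions. Integrating this equation $m$ times and gaining one derivative at a time shows that $v^{(m)}$ is a finite measure. The equation $f^{(m)}=v/k_0-\sum\ell_jf^{(j)}$ then gives $f\in\mathcal B$. Expanding $L^*k_0L$ gives (2.10).

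By (2.9), $\mu(I)\le C/h$. So (2.10) and (2.5) imply

$$h^{1-2m}|f^{(2m)}|(I)\le Ch1_{\{s\in I\}}+C\sup_I|f|+Ch^{-1}\|f\|_I .$$

For $h\ge h_0$ the last term can be absorbed. □

**Proof of Lemma 2.** All cutoffs below are smooth, with $j$-th derivatives $O(h^j)$. If $\phi$ is supported in $[2/h,1-2/h]$, take $f_1=\phi$. Take for $f_2$ a cutoff that equals one on the support of $\phi$ and vanishes at distance more than $1/h$ from an interval of length at most $2/h$ in $[2/h,1-2/h]$ containing that support.

Otherwise, by symmetry, we may assume that $\phi$ is supported in $[0,4/h]$. Let $v_0,\dots,v_{m-1}\in\ker L$ satisfy $v_i^{(j)}(0)=h^i\delta_{ij}$ for $j<m$. On $[0,5/h]$ we have $v_0\ge1/2$, and $|v_i^{(j)}|\le Ch^j$ for $j\le2m$.

For $0\le r\le2m-2$ put $\pi_r=v_{\lfloor r/2\rfloor}v_{\lceil r/2\rceil}$. The matrix $(h^{-j}\pi_r^{(j)}(0))_{j,r\le2m-2}$ is bounded and triangular, with diagonal entries $\binom r{\lfloor r/2\rfloor}\ge1$.

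Let $\zeta$ be a cutoff equal to one near $0$ and supported in $[0,4/h]$. There are bounded numbers $c_r$ such that the derivatives of $\psi=\phi-\zeta^2\sum c_r\pi_r$ of orders $0,\dots,2m-2$ vanish at $0$. Let $\tilde\zeta$ be a cutoff equal to one on $[0,4/h]$ and supported in $[0,5/h]$. Then

$$\phi=(\psi/v_0)(\tilde\zeta v_0)+\sum_r(c_r\zeta v_{\lfloor r/2\rfloor})(\zeta v_{\lceil r/2\rceil}).$$

Each factor vanishes outside $[0,5/h]$ and has bounded norm. Each either solves $Lf=0$ near $0$, or has vanishing derivatives at $0$ up to order $2m-2$. Hence all are admissible. □

**Proof of Lemma 3.** Let

$$\Psi(u)=\sum_{l\ne0}(2\pi il)^{-2m}e^{2\pi il(u-1/2)}.$$

This function is continuous and periodic, with mean zero. At half-integers it equals $(-1)^m\Psi_0$, where $\Psi_0=\sum_{l\ne0}(2\pi l)^{-2m}$. By Poisson summation, the derivative of order $2m$ of $n^{-2m}\Psi(nu)$ on $(0,1)$ is $n^{-1}\sum_i\delta_{(i-1/2)/n}-1$. So for $\phi\in\mathcal B$ supported in $(0,1)$, and $\psi=\phi\circ F^{-1}$,

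$$\int\phi\,d\nu=n^{-2m}\int\Psi(nu)\,\psi^{(2m)}(du).\tag{A.4}$$

Since $F^{-1}\in C^{2m}$, the total variation of $\psi^{(2m)}$ is $O(h^{2m-1})$ when $\phi$ is a test function. This bounds $\rho^\circ$.

For any test function, the error of the midpoint rule is at most $n^{-2}\int|\psi''|\le Chn^{-2}$. This bounds $\rho$ from above.

For the lower bound, take $\psi(u)=c\,hu\,\chi(Chu)$, with constants chosen so that $\psi\circ F$ is a test function. The Euler–Maclaurin formula gives a midpoint error of $\psi'(0)/(24n^2)+O(h^2/n^3)$. This proves the claim when $h/n$ is below a small constant. Otherwise the empty interval $(0,t_1)$ has length at least $c/h$, and a bump function in it gives $\rho\ge c'$. □

### 3. Proof of the lemma from Section 4.

**Proof of Lemma 4.** We work on $[0,X]$ and number the design points in the order in which they are drawn. We first bound the error at a single pair of points, by replacing the continuous design with the sample one point at a time. The Markov property of the kernel then controls all pairs at once.

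*Step 1: a single pair.* Put

$$\xi_i=\eta\,a(t_i)^2\delta_{x(t_i)}-n^{-1}dx .$$

These measures are independent and have total variation at most $C\eta$. They have mean zero because $ha^2\,dF=dx$. Let

$$\mathcal Q_i(u,v)=\mathcal Q_0(u,v)+\sum_{j\le i}\int uv\,d\xi_j,$$

with attached matrix $\Gamma_i$. Then $\mathcal Q_n$ is the transform of $hQ_{F_n}$. Each $\mathcal Q_i$ with $i<n$ is positive definite. Almost surely so is $\mathcal Q_n$ for $n\ge m$, because a nonzero element of $\ker L$ has finitely many zeros. We regard $\xi_i$ as a matrix measure with a single nonzero entry.

Let $B=\|\Gamma_0\|+1$. Let $T$ be the first $i$ with $\|\Gamma_i\|>B$, and put $T=n$ if there is none. Since $\eta\to0$, (A.1) and (A.1a) give $\|\Gamma_i\|\le2B$ and $\|\Gamma_i-\Gamma_{i-1}\|\le C\eta$ for $1\le i\le T$. Moreover,

$$\Gamma_i-\Gamma_{i-1}=-\Gamma_{i-1}\xi_i\Gamma_{i-1}-\Gamma_{i-1}\xi_i(\Gamma_i-\Gamma_{i-1}).$$

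Fix $x,y$ and let $\zeta_i=\int e^{-2\kappa\operatorname{dist}(z,[x,y])}d|\xi_i|(z)$. Evaluate the last identity at $(x,y)$ and multiply it by $e^\Phi1_{\{i\le T\}}$. The first term on the right becomes a martingale difference bounded by $C\zeta_i$. The second is bounded by $C\eta\zeta_i$.

The $\zeta_i$ are independent and lie in $[0,C\eta]$, and their sum $S$ has mean at most $C(1+\Phi)$. Write $\|\cdot\|_{20}$ for the norm in $L^{20}(\Pr)$. We use two standard inequalities (Hall and Heyde 1980, Theorems 2.10 and 2.12). Rosenthal's inequality gives $\|S\|_{20}\le C(1+\mathbb ES)$. Burkholder's inequality gives $\|\sum M_i\|_{20}\le C\|(\sum M_i^2)^{1/2}\|_{20}$ for real martingale differences $M_i$, and we apply it to each matrix entry.

Put $Y(x,y)=e^\Phi|\Gamma_T-\Gamma_0|(x,y)$. Since $\sum\zeta_i^2\le C\eta S$ and $\eta(1+\Phi)\le C\beta^2\le C$, we get

$$\|Y(x,y)\|_{20}\le C\sqrt{\eta(1+\Phi)}.\tag{A.5}$$

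*Step 2: nearby pairs and dyadic pairs.* Each column of $\Gamma_T(\cdot,y)$ has the form $Ju$, where $\int(\tilde Lu)^2\le\mathcal Q_T(u,u)\le2B$ and $|Ju|\le2Be^{-\Phi}$. Thus $\int(u^{(m)})^2\le C$. By this and symmetry, $\Gamma_T$ is Hölder continuous of exponent $1/2$ in each variable, with a bounded constant. The same holds for $\Gamma_0$.

Let $Y_*=\sup_{|x-y|\le2}Y(x,y)$. A grid of mesh $h^{-4}$ has $O(h^9)$ pairs at distance at most $3$. Hence (A.5) gives

$$\|Y_*\|_{20}\le C(h^{9/20}\eta^{1/2}+h^{-2})=C(h^{-1/20}\beta+h^{-2}).$$

Choose $l_0$ with $1\le X2^{-l_0}<2$. For $0\le l\le l_0$, let $Y_l$ be the maximum of $Y$ over the endpoint pairs of the $2^l$ dyadic subintervals of $[0,X]$ of level $l$. By (A.5), $\|Y_l\|_{20}\le C2^{l/20-l/2}\beta$. Therefore

$$\Sigma=(l_0+1)Y_*+\sum_{l\le l_0}Y_l\quad\text{satisfies}\quad\mathbb E\Sigma\le C(\beta+1/h).\tag{A.6}$$

*Step 3: all pairs.* For $y\le z\le x$, each $\Gamma=\Gamma_i$ satisfies

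$$\Gamma(x,y)=\Gamma(x,z)\Gamma(z,z)^{-1}\Gamma(z,y).\tag{A.7}$$

This is the Markov property behind the state-space form of splines (Wecker and Ansley 1983). To verify it, note that the space $\{u:Ju(z)=0\}$ is the orthogonal sum of its functions supported to the left of $z$ and those supported to the right. The projections onto this space of the representers at $y$ and at $x$ lie in different summands. Their inner products therefore vanish, and these inner products form the difference of the two sides of (A.7).

For $y\le x$ put $U_i(x,y)=e^\Phi\Gamma_i(x,y)\Gamma_i(y,y)^{-1}$. Then $U_i(x,y)=U_i(x,z)U_i(z,y)$ by (A.7). The proof of Proposition 1 gives $|U_0|\le C$.

Suppose that $\Sigma$ is below a small constant. Then $\Gamma_T(y,y)^{-1}$ is uniformly bounded, and

$$|U_T-U_0|(x,y)\le C\{Y(x,y)+Y_*\}.$$

Any interval $[y,x]$ splits into at most two dyadic intervals of each level and at most two pieces of length at most $2$. The errors $e_j=|U_T-U_0|$ over these pieces therefore sum to at most $C\Sigma$.

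Write $U_T(x,y)$ as the product over the pieces, and expand each factor as $U_0+(U_T-U_0)$. Every run of consecutive factors $U_0$ collapses to a single bounded factor. Hence

$$|U_T-U_0|(x,y)\le C\Big\{\prod_j(1+Ce_j)-1\Big\}\le C'\Sigma .$$

Multiplying by $\Gamma_T(y,y)$ and using symmetry, we obtain $\|\Gamma_T-\Gamma_0\|\le C\Sigma$.

For small $\Sigma$ this gives $\|\Gamma_T\|<B$, and so $T=n$. By (A.6), with probability tending to one,

$$\|\Gamma_n-\Gamma_0\|\le C\Sigma=O_P(\beta+1/h).$$

The upper left entry, multiplied by $ha(t)a(s)$, gives the lemma. □
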